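# An Efficient Approximation Scheme for Data Placement with Arbitrary File Sizes and Arbitrary Disks

Claude

*Autonomous unpublished manuscript*

## Abstract

A storage system has $N$ disks, each with a storage capacity and a load capacity, and $M$ files, each with a size and a number of requests. Files may be replicated, and a request can be served by any disk that holds its file. The *data placement problem* asks to serve as many requests as possible. Shachnai and Tamir, who studied it as a special case of vector packing with a sharable dimension, gave a polynomial time approximation scheme (PTAS) for identical disks and a fixed number of distinct file sizes.

We remove both restrictions. For arbitrary file sizes and arbitrary disks, we give a deterministic $(1-\varepsilon)$-approximation algorithm that violates no capacity and runs in time $\tilde O(2^{\mathrm{poly}(1/\varepsilon)}+M+N)$. Under the Exponential Time Hypothesis, the dependence on $\varepsilon$ cannot be reduced to $2^{o(1/\varepsilon)}$.

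The scheme extends to requests whose profit depends on the requested file. The same running time holds for arbitrary disks when the profits are within a constant ratio of each other, and for identical disks when the profits are arbitrary.

## 1 Introduction

### 1.1 Problem Statement

The input consists of $M$ files and $N$ disks. File $k$ has size $c_k$ and $n_k$ requests, each of profit $p_k$. Disk $j$ has storage capacity $C_j$ and load capacity $V_j$. The profits are positive rationals and the other numbers are positive integers, all written in binary. A *placement* is a matrix $(a_{kj})$ of non-negative integers, where $a_{kj}$ is the number of requests for file $k$ served by disk $j$, such that for all $k$ and $j$,

$$
\sum_j a_{kj}\le n_k,\qquad \sum_k a_{kj}\le V_j,\qquad \sum_{k:\,a_{kj}>0}c_k\le C_j .
$$

We seek a placement of maximum profit $\sum_{k,j}p_ka_{kj}$, and denote this maximum by $OPT$. The *data placement problem* is the case where all $p_k=1$. We call the general case *weighted data placement*.

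Let $n=M+N$ and $W=\max_k p_k/\min_k p_k$. Logarithms are to base 2. The notation $\tilde O$ hides a fixed polynomial in $\log n$ and in the largest bit length of an input number. An *efficient PTAS (EPTAS)* is a PTAS with running time $f(1/\varepsilon)\cdot|I|^{O(1)}$ on input $I$.

### 1.2 Applications

The problem models media-on-demand servers, in which all streams of a program read from one disk share a single stored copy [9, 16].

Shachnai and Tamir [17] embedded it in *vector packing with a sharable dimension (VPSD)*. In VPSD, each item has a size, a profit and a color. Bin $j$ has volume $V_j$ and $C_j$ compartments, and color $k$ occupies $c_k$ compartments in every bin in which it appears. Data placement is the case of unit sizes and unit profits.

The problem also contains *multiple knapsack*. When the load capacities are large enough, replication is useless, and file $k$ acts as an item of size $c_k$ and profit $n_k$.

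### 1.3 Our Results

All of our algorithms are deterministic.

- For arbitrary disks and arbitrary file sizes:
  - We give an EPTAS for data placement with running time $\tilde O(2^{\mathrm{poly}(1/\varepsilon)}+n)$. This is our main result (Theorem 3.6).
  - For weighted data placement, the same scheme runs in time $\tilde O(2^{\mathrm{poly}(1/\varepsilon,\,\log W)}+n)$.
- For identical disks and arbitrary file sizes, we give an EPTAS for weighted data placement with no restriction on $W$ (Theorem 4.2).
- For VPSD with arbitrary bins and uniform profit/size ratio, we obtain the ratio $(1-\gamma)(1-\varepsilon)$ when no item is larger than a $\gamma$ fraction of the smallest volume (Theorem 5.1).

The first result settles the approximability of data placement. Already for multiple knapsack, there is no fully polynomial scheme unless $P=NP$ [1], and no scheme with running time $2^{o(1/\varepsilon)}|I|^{O(1)}$ unless the Exponential Time Hypothesis fails [11]. The second result cannot be extended to all of VPSD, which has no PTAS for identical bins unless $P=NP$ [2]. We do not obtain a PTAS for the weighted problem when the disks are arbitrary and $W$ is unbounded.

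The main step is to partition the files and disks into *types*, and to bound the profit that one member of each type needs to carry. For fixed $\varepsilon$ and $W$, only $O(d^2)$ types have a bound above $2^{-d}OPT$. We can therefore afford $\mathrm{poly}(d)$ rounding errors at scale $2^{-d}OPT$, at all but the first few scales simultaneously. The first few scales involve a constant number of files and disks, and we handle these by enumeration.

### 1.4 Related Work

Data placement with unit-size files was introduced in [16]. For such files, Golubchik et al. [9] gave a PTAS when $V_j/C_j$ is the same for all disks. Kashyap and Khuller [14] gave a PTAS for identical disks and file sizes in $\{1,\dots,\Delta\}$, where $\Delta$ is fixed. The result closest to ours is the PTAS of Shachnai and Tamir [17, Theorem 6.2 and Corollary 6.3] for identical disks and a fixed number of distinct file sizes. Its running time has this number, as well as a function of $1/\varepsilon$, in the exponent. The same paper gives a PTAS for arbitrary disks when $M$ is fixed. To our knowledge, the best ratio previously known without such restrictions was $1-1/e-\varepsilon$, which follows for VPSD from the work of Fleischer et al. [8].

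Multiple knapsack has a PTAS due to Chekuri and Khanna [1] and an EPTAS due to Jansen [10]. Doron-Arad, Kulik and Shachnai [3] gave an EPTAS for its cardinality constrained version, which is weighted data placement on identical disks with all $n_k=1$. Approximation schemes are also known for related makespan problems on identical machines, in which every class occupies one slot [12, 13].

We use several earlier ideas. Describing both the files and the disks by configurations of blocks comes from [17]. Our grouping builds on linear grouping [7], on the geometrically growing groups of bins of Fairstein et al. [5], and on the rounding to polylogarithmically many item types of Eberle et al. [4]. Grouping is applied to a fractional solution in [6], as it is in our Lemma 3.3. Lemma 3.4 adapts the rounding of Shmoys and Tardos [18], and Section 5 uses the forest rounding of Lenstra, Shmoys and Tardos [15].

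## 2 Reducing the Number of File and Disk Types

From now on, $\varepsilon=1/q$, where $q\ge4$ is a power of two. We prove ratios of the form $1-O(\varepsilon)$, and the stated results follow by rescaling $\varepsilon$.

Files and disks are both called *nodes*. A positive entry $a_{kj}$ is a *block*, with *load* $a_{kj}$ and *profit* $p_ka_{kj}$. The *role* of a node is its row or column of the placement. The load and the profit of a node, or of its role, are the sums over its blocks.

### 2.1 Rounding and Grouping

Let $\Gamma=\{i2^e : i,e\in\mathbb Z,\ q\le i<2q\}$. For $x>0$, let $\langle x\rangle$ be the largest element of $\Gamma$ that is at most $x$. We use the following facts.

- $(1-\varepsilon)x\le\langle x\rangle\le x$, and $\langle x\rangle$ is a positive integer whenever $x$ is.
- Every interval $[x,2x)$ or $(x,2x]$ contains exactly $q$ elements of $\Gamma$.

Scale the profits so that the smallest is 1, and replace each $p_k$ by $\langle p_k\rangle$. This costs a factor of at most $1-\varepsilon$. In Sections 2 and 3, profits and $OPT$ refer to these rounded values, which we call *rates*. The rates lie in $[1,W]$, and the number of distinct rates is at most

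$$h=q\,(1+\lceil\log W\rceil).$$

Let $L=\max\{p_k\min(n_k,V_j): c_k\le C_j\}$. (If there is no such pair, then $OPT=0$.) We compute $L$ in time $\tilde O(n)$ by sorting the disks by $C_j$ and taking suffix maxima of $V_j$. Since $L\le OPT\le MN\cdot L$, one of the $O(\log n)$ powers of two $U\in[L,2MN\cdot L]$ satisfies

$$OPT\le U<2\,OPT. \tag{1}$$

The scheme tries all of them. Given $U$, set $D=\lceil\log(qn)\rceil$ and $\tau=2^{-D}U$. Thus $\varepsilon U/(2n)<\tau\le\varepsilon U/n$.

**Classes.** The *load limit* of file $k$ is $\langle\min(n_k,U)\rangle$, and that of disk $j$ is $\langle\min(V_j,U)\rangle$. A *class* consists of all files with a given load limit and rate, or of all disks with a given load limit. Order each class from best to worst: files by non-decreasing size, and disks by non-increasing storage capacity. Number the positions in each class $1,2,\dots$. If a placement respects the load limits, then moving a role to an earlier idle node of the same class preserves feasibility and profit.

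**Types.** Split each class into *types*, where positions $r$ and $r'$ have the same type if $\langle r\rangle=\langle r'\rangle$. Each position below $2q$ forms a type by itself. For $e\ge0$, the positions in $[q2^e,q2^{e+1})$ form *stage* $e$, which consists of $q$ types of $2^e$ positions each. The last stage and the last type of a class may be incomplete.

For a type $T$, let $m_T$ be its number of nodes, $\kappa_T$ their load limit, and $g_T$ its first position. For a file type, let $p_T$ be its rate and $c_T$ the largest size of its files. For a disk type, let $C_T$ be the smallest storage capacity of its disks. The *profit bound* of $T$ is

$$B_T=\min\{U,\ W\kappa_T,\ qU/g_T\}.$$

### 2.2 Regular Placements

A placement is *regular* if it satisfies the following conditions.

- **(R1)** Every node respects its load limit. The storage constraints hold even when each file of type $T$ is given size $c_T$, and each disk of type $T$ is given capacity $C_T$.
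- **(R2)** Every block has load in $\Gamma$ and profit at least $\tau$.
- **(R3)** Every node of type $T$ has profit at most $B_T$.

**Lemma 2.1** *If $OPT\le U$, then there is a regular placement of profit at least $OPT-10\varepsilon U$.*

**Proof:** Take an optimal placement with the fewest blocks, and view the blocks as edges of a bipartite graph on the nodes. This graph is a forest. Otherwise, we could alternately increase and decrease the entries along a cycle until one vanishes, without changing any row or column sum. Hence there are fewer than $n$ blocks.

*Trimming.* The load of a node is at most its demand or load capacity. It is also at most $U$, since the rates are at least 1. Thus the load limit of a node is at least $1-\varepsilon$ times its load. At every node that exceeds its limit, remove least profitable requests until the limit is met. This costs at most $\varepsilon U$ for the files and $\varepsilon U$ for the disks.

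Next, round the load of every block down to $\Gamma$, and delete the blocks of profit below $\tau$. Each of these two operations costs at most $\varepsilon U$. Now (R2) and the load limits hold, and each node of type $T$ has profit at most $\min\{U,W\kappa_T\}$.

We apply the next two steps to each class, first to the file classes and then to the disk classes. The steps only delete roles and move roles to earlier positions, so they preserve the properties obtained so far. For the same reason, we may pad the end of a class with idle dummy positions. These never receive a block.

*Promotion.* Cut the class into consecutive runs of $q$ positions, and delete a least profitable role in each run. This loses at most an $\varepsilon$ fraction of the profit of the class. Let $f_i\le iq$ be the position vacated in the $i$-th run.

Sort the remaining non-empty roles by non-increasing profit. The $i$-th role has profit at most $U/i$. If its position is larger than $iq$, move it to $f_i$. Now the $i$-th role has position at most $iq$, and therefore

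$$\text{the role in position } r \text{ has profit at most } qU/r. \tag{2}$$

Later deletions, and moves to earlier positions, preserve (2). Every position $r$ of type $T$ satisfies $r\ge g_T$, so (R3) follows.

*Shifting.* In each stage, delete the roles in the two types of least total profit. This loses at most a $2\varepsilon$ fraction of the profit of the class. Call the other $q-2$ types of the stage its *survivors*, and number them in their original order. Perform the following moves simultaneously.

- In stage 0, the role of the $i$-th survivor moves to the $i$-th type of the stage.
- In stage $e\ge1$, the roles of the first survivor move to the last two types of stage $e-1$. For $i\ge2$, the roles of the $i$-th survivor move to the $(i-1)$-th type of stage $e$.

The targets are disjoint and have the required numbers of positions. A role whose position was below $2q$ ends in a one-node type, no later than its old position. Any other role ends in a type that lies entirely before its old position. In both cases, the worst node of the new type is at least as good as the node that held the role before. After all classes have been processed, (R1) holds.

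Promotion and shifting cost at most $3\varepsilon U$ for the files and $3\varepsilon U$ for the disks. Trimming costs at most $4\varepsilon U$. $\square$

### 2.3 Block Types and Modes

A *block type* is a pair $\beta=(T,a)$, where $T$ is a file type and $a\in\Gamma$ is an integer with $\tau\le p_Ta\le B_T$. It has rate $p_T$, load $\ell_\beta=a$, size $c_\beta=c_T$ and profit $\pi_\beta=p_Ta$. We regard $\ell$, $c$ and $\pi$ as vectors indexed by the block types.

A node may carry much less than its profit bound, so we also record its approximate profit. A *mode* is a pair $\mu=(T,b)$, where $T$ is a file type or a disk type, and $b$ is a power of two with $\tau\le b\le U$ and $b<2B_T$. We call $b$ the *scale* of the mode. Define

$$\Phi(d)=2h^4(d+2)^3 .$$

**Lemma 2.2** *For every integer $d\ge0$, at most $\Phi(d)$ block types have profit at least $2^{-d}U$, and at most $\Phi(d)$ modes have scale $2^{-d}U$.*

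**Proof:** Suppose that $B_T\ge2^{-d}U$. Then $\kappa_T\in\Gamma\cap[2^{-d}U/W,\,U]$, which leaves at most $h(d+1)$ possible values. Also, $g_T$ is an integer in $\Gamma\cap[1,q2^d]$, which leaves at most $q(d+1)$ values. A type is determined by these two values, together with its rate or the fact that it is a disk type. Hence at most $2h^3(d+1)^2$ types have $B_T\ge2^{-d}U$.

A block type $(T,a)$ of profit at least $2^{-d}U$ has $B_T\ge2^{-d}U$ and $p_Ta\in[2^{-d}U,U]$. For each $T$, this leaves at most $h(d+1)$ values of $a$. A mode $(T,2^{-d}U)$ has $B_T\ge2^{-(d+1)}U$. Both bounds follow. $\square$

For an integer $i\ge1$, let $S(i)$ be the sum of $\pi_\beta$ over all block types with $\pi_\beta\le2^{-i}U$. By Lemma 2.2,

$$S(i)\le\sum_{j\ge i}\Phi(j+1)\,2^{-j}U=O(h^4i^32^{-i}U). \tag{3}$$

## 3 Approximation Scheme for Arbitrary Disks

For each candidate $U$, the scheme has four steps.

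1. Solve a mixed integer program that assigns blocks, by type, separately to the files and to the disks.
2. Round the numbers of nodes in the solution to integers.
3. Round the numbers of small blocks at each node to integers.
4. Pair the blocks of the files with the blocks of the disks.

Let $t=c_0\lceil\log h\rceil$ and $\eta=2^{-t}$, where $c_0$ is an absolute integer constant fixed in the proof of Lemma 3.5. Thus $1/\eta=h^{O(1)}$. A mode of scale $b$ is *heavy* if $b>\eta U$, and *light* otherwise. A block type $\beta$ is *large* for this mode if $\pi_\beta>\eta b$, and *small* otherwise.

### 3.1 A Mixed Integer Program

A disk mode may use every block type. A file mode $(T,b)$ may use only the block types of the form $(T,a)$. A *content* for a mode $\mu=(T,b)$ is a non-negative vector $u$, supported on the block types that $\mu$ may use, such that $u_\beta$ is an integer for every large $\beta$, and

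$$\pi\cdot u\le b,\qquad \ell\cdot u\le\kappa_T,\qquad c\cdot u\le C_T\ \text{ if $T$ is a disk type}.$$

A *pattern* is a content that is zero on all small block types. A pattern has fewer than $1/\eta$ blocks.

For each mode $\mu=(T,b)$ and each pattern $P$ for $\mu$, we introduce a variable $x_{\mu P}\ge0$ and a vector of variables $v_{\mu P}\ge0$, supported on the block types that $\mu$ may use. They represent the number of nodes with this mode and pattern, and the total content of these nodes. A further vector $y$ counts the blocks of each type. Writing $b_\mu$ for the scale of $\mu$, the program $MIP(U)$ maximizes $\pi\cdot y$ subject to the following constraints.

- **(C1)** For all $\mu=(T,b)$ and $P$, the vector $v_{\mu P}$ agrees with $x_{\mu P}P$ on the large block types. Moreover, $\pi\cdot v_{\mu P}\le b\,x_{\mu P}$ and $\ell\cdot v_{\mu P}\le\kappa_Tx_{\mu P}$. If $T$ is a disk type, then also $c\cdot v_{\mu P}\le C_Tx_{\mu P}$.
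- **(C2)** For each type $T$, the sum of $x_{\mu P}$ over all modes of $T$ and their patterns is at most $m_T$.
- **(C3)** The sum of $v_{\mu P}$ over all file modes and their patterns equals $y$, and so does the sum over all disk modes and their patterns.
- **(C4)** $\sum_{\mu,P}b_\mu x_{\mu P}\le4U$.
- **(C5)** $x_{\mu P}$ is an integer whenever $\mu$ is heavy.

By (C1), $v_{\mu P}/x_{\mu P}$ is a content when $x_{\mu P}>0$, and $v_{\mu P}=0$ when $x_{\mu P}=0$.

**Lemma 3.1** *If $OPT\le U$, then the value of $MIP(U)$ is at least $OPT-10\varepsilon U$.*

**Proof:** Take the regular placement of Lemma 2.1. By (R2) and (R3), every block has a block type, given by the type of its file and by its load.

Consider a node of type $T$ with profit $z>0$. Then $\tau\le z\le B_T$. Let $b$ be the smallest power of two that is at least $z$. Since $b\le U$ and $b<2z$, the pair $(T,b)$ is a mode. By (R1), the vector that counts the blocks of the node by type is a content for this mode. Its restriction to the large block types is a pattern.

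Let $x_{\mu P}$ count the nodes with mode $\mu$ and pattern $P$, let $v_{\mu P}$ be the sum of their contents, and let $y$ count all blocks by type. Constraint (C4) holds because the profits of all nodes sum to at most $2U$. The other constraints are immediate, and $\pi\cdot y$ is the profit of the placement. $\square$

**Lemma 3.2** *$MIP(U)$ can be solved in time $\tilde O\big((h\log n)^{O(1/\eta^2)}\big)$.*

**Proof:** By Lemma 2.2, there are at most $\Phi(D)$ block types and at most $(D+1)\Phi(D)$ modes. Each mode has at most $(\Phi(D)+1)^{1/\eta}$ patterns. Hence the number of pairs $(\mu,P)$ is $R=(h\log n)^{O(1/\eta)}$.

By (C4), the integer variables sum to at most $4/\eta$, so there are at most $(R+1)^{4/\eta}$ ways to set them. For each setting we solve a linear program with $R^{O(1)}$ variables and constraints. $\square$

### 3.2 Rounding the Numbers of Nodes

Rounding down each $x_{\mu P}$ of a light mode could lose too much, since there are many patterns. We first modify the contents so that they span a space of low dimension. This leaves few variables to round.

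**Lemma 3.3** *Let $u_1,\dots,u_s$ be contents for a mode of scale $b=2^{-d}U$, with weights $x_i>0$, and let $v=\sum_ix_iu_i$. In polynomial time we can find at most $2\Phi(d+t)$ contents $u'_i$ for this mode, with positive integer multiplicities $m_i$, such that $\sum_im_i\le\sum_ix_i$, and the vector $v'=\sum_im_iu'_i$ satisfies*

$$v'\le v,\qquad \pi\cdot(v-v')\le\varepsilon\,\pi\cdot v+2\Phi(d+t)\,b .$$

**Proof:** We treat each rate $p$ in turn. Let $w_i$ be the restriction of $u_i$ to the small block types of rate $p$. Let $\lambda_i=\ell\cdot w_i$ and $\Lambda=\sum_ix_i\lambda_i$. If $\Lambda=0$, there is nothing to do for this rate.

Otherwise, sort the indices with $\lambda_i>0$ by non-decreasing *density* $(c\cdot w_i)/\lambda_i$. Cut the list into $q$ consecutive batches, each with $\sum x_i\lambda_i=\Lambda/q$. A content that crosses a boundary is replaced by copies that share its weight. Define $\bar w_0=0$ and

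$$\bar w_r=\frac q\Lambda\sum_{i\in\text{batch }r}x_iw_i\qquad(1\le r\le q).$$

For $r\ge1$ we have $\ell\cdot\bar w_r=1$ and $\pi\cdot\bar w_r=p$. Also, $c\cdot\bar w_r$ is a weighted average of the densities in batch $r$, so it is at most every density in batch $r+1$.

For each $i$ in batch $r$, replace the part $w_i$ of $u_i$ by $\lambda_i\bar w_{r-1}$. The load, profit and size of $u_i$ do not increase, so $u_i$ remains a content. For $r\ge 2$, batch $r$ now contributes to the weighted sum exactly the vector that batch $r-1$ contributed before. Thus the weighted sum decreases by the non-negative vector $(\Lambda/q)\bar w_q$. The profit of this vector is an $\varepsilon$ fraction of the profit of the small blocks of rate $p$. Over all rates, the loss is at most $\varepsilon\,\pi\cdot v$.

All contents now lie in the span of the unit vectors of the large block types and the vectors $\bar w_r$ of all rates. By Lemma 2.2, this space has dimension at most $\Phi(d+t)+h^2$. By Carathéodory's theorem, we can find new non-negative weights, with the same total and the same weighted sum, of which at most $\Phi(d+t)+h^2+1\le2\Phi(d+t)$ are positive. Round these weights down to integers. Each rounding loses profit at most $b$. $\square$

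### 3.3 Packing the Small Blocks

The next step makes the contents integral. It does not increase their sizes, and so it needs no spare storage.

**Lemma 3.4** *Let $u$ be a content for a mode of scale $b=2^{-d}U$, and let $m$ be a positive integer. We can construct $m$ integral contents for this mode whose sum $v'$ satisfies*

$$v'\le mu,\qquad \pi\cdot(mu-v')\le S(d+t)+2h^2\eta\,bm .$$

**Proof:** Each new content agrees with $u$ on the large block types. For every small block type $\beta$, create $\lfloor mu_\beta\rfloor$ blocks. This rounding loses at most $S(d+t)$.

Divide the created blocks into *piles*, where the blocks in a pile have the same rate and the same load. Number the blocks of each pile $1,2,\dots$ by non-increasing size. Discard the first $m$ blocks, or the whole pile if it has fewer. For $i>m$, give block $i$ to content $i\bmod m$.

The size of block $i$ is at most the average size of the blocks $i-m+1,\dots,i$. For the blocks given to one content, these windows are disjoint. Hence each content receives at most a $1/m$ fraction of the total size of the pile. It also receives at most a $1/m$ fraction of the blocks, and thus of the load and the profit of the pile. Summing over the piles, each new content has size, load and profit at most those of $u$. It is therefore a content for the mode.

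It remains to bound the discarded profit. For one rate $p$, the sum of $pa$ over all $a\in\Gamma$ with $pa\le\eta b$ is at most $q\eta b(1+\frac12+\frac14+\cdots)=2q\eta b$. There are at most $h$ rates, and each pile loses at most $m$ blocks. The discarded profit is thus at most $2h^2\eta\,bm$. $\square$

### 3.4 Assembling the Placement

**Lemma 3.5** *For a sufficiently large absolute constant $c_0$, any feasible solution of $MIP(U)$ can be converted to a placement of profit at least $\pi\cdot y-5\varepsilon U$.*

**Proof:** For each mode, consider the contents $v_{\mu P}/x_{\mu P}$ with weights $x_{\mu P}>0$. In a heavy mode the weights are integers, and we keep them as multiplicities. In a light mode we apply Lemma 3.3. We then apply Lemma 3.4 to each resulting content and its multiplicity. By (C2), each type $T$ receives at most $m_T$ integral contents. Assign them to distinct nodes of $T$.

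Let $F$ be the sum of the contents of the files, and $G$ the sum of the contents of the disks. By (C3) and the two lemmas, $F\le y$ and $G\le y$. For each block type $\beta$, form $\min(F_\beta,G_\beta)$ disjoint pairs, each consisting of an occurrence of $\beta$ at a file and an occurrence at a disk. Starting from the zero matrix, add $\ell_\beta$ to $a_{kj}$ for each pair that joins file $k$ to disk $j$.

*Feasibility.* A node of type $T$ with content $u$ has load at most $\ell\cdot u\le\kappa_T$, which is at most its demand or load capacity. Suppose that the node is disk $j$. Every file $k$ with $a_{kj}>0$ is paired with its own occurrence in $u$ of a block type of size at least $c_k$. Hence the files on disk $j$ have total size at most $c\cdot u\le C_T\le C_j$.

*Profit.* Since $\min(F_\beta,G_\beta)\ge F_\beta+G_\beta-y_\beta$, the placement has profit at least

$$\pi\cdot y-\big(\pi\cdot(y-F)+\pi\cdot(y-G)\big).$$

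The term in parentheses is the sum of the losses in all applications of Lemmas 3.3 and 3.4. We bound it in four parts.

1. By (C1) and (C4), the terms $\varepsilon\,\pi\cdot v$ in Lemma 3.3 sum to at most $4\varepsilon U$.
2. By (C4), the terms $2h^2\eta\,bm$ in Lemma 3.4 sum to at most $8h^2\eta U$.
3. A heavy mode of scale $b=2^{-d}U$ has $d<t$, so $S(d+t)=O(h^4t^3\eta b)$ by (3). This term occurs once for each pair $(\mu,P)$ with $\mu$ heavy and $x_{\mu P}\ge1$. By (C4), these terms sum to $O(h^4t^3\eta U)$.
4. For each $d\ge t$, there are at most $\Phi(d)$ light modes of scale $2^{-d}U$. Each contributes the term $2\Phi(d+t)2^{-d}U$ of Lemma 3.3, and at most $2\Phi(d+t)$ terms $S(d+t)$ of Lemma 3.4. Their total is at most

$$\sum_{d\ge t}2\Phi(d)\Phi(d+t)\big(2^{-d}U+S(d+t)\big)=\sum_{d\ge t}O(h^{12}d^92^{-d}U)=O(h^{12}t^92^{-t}U).$$

The loss is therefore at most $4\varepsilon U+Ah^{12}t^92^{-t}U$, for an absolute constant $A$ that does not depend on $c_0$. We have $t\le c_0h$ and $2^{-t}\le h^{-c_0}$, so the second term is at most $Ac_0^9h^{21-c_0}U$. Choose $c_0\ge22$ with $Ac_0^9\le4^{c_0-22}$. Since $h\ge q\ge4$, the second term is then at most $U/h\le\varepsilon U$. $\square$

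This brings us to the main result.

**Theorem 3.6** *There is a deterministic $(1-\varepsilon)$-approximation algorithm for weighted data placement, with arbitrary file sizes and arbitrary disks, whose running time is $\tilde O(2^{\mathrm{poly}(1/\varepsilon,\,\log W)}+M+N)$. In particular, the data placement problem has an EPTAS with running time $\tilde O(2^{\mathrm{poly}(1/\varepsilon)}+M+N)$.*

**Proof:** For each of the $O(\log n)$ candidates $U$, solve $MIP(U)$ and apply Lemma 3.5. Output the best placement, as a list of its blocks. For the candidate that satisfies (1), Lemmas 3.1 and 3.5 give profit at least

$$OPT-15\varepsilon U\ge(1-30\varepsilon)OPT.$$

Including the initial rounding of the profits, the ratio is at least $1-31\varepsilon$.

We now bound the time for one candidate. The types are found by sorting. Solving the program and applying Lemma 3.3 take time $\tilde O((h\log n)^K)$, for some $K$ with $h\le K=h^{O(1)}$. If $K\le\sqrt{\log n}$, then $(h\log n)^K\le(\log n)^{2\sqrt{\log n}}=O(n)$. Otherwise, $(h\log n)^K\le(hK^2)^K=2^{\mathrm{poly}(h)}$.

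Every block has profit at least $\tau$. By (C4), Lemma 3.4 and the pairing step therefore handle at most $4U/\tau\le8qn$ blocks, and they only sort and scan them. Finally, $qn\le n\log n+q2^q$. The total time is $\tilde O(2^{\mathrm{poly}(h)}+n)$, as claimed. $\square$

## 4 Identical Disks with Arbitrary Profits

Suppose that every disk has storage capacity $C$ and load capacity $V$. We reduce an instance $I$ with arbitrary profits to an instance $I'$ with $W\le q^3$. The reduction removes the very cheap requests and splits the very expensive ones.

Scale the profits so that the smallest is 1, and take a candidate $U$ as in Section 2.1. Set $p^*=q^2U/(NV)$. Delete the files with $p_k<\varepsilon^3p^*$. For every other file, let $f_k=\lceil p_k/p^*\rceil$, and replace its requests by $f_kn_k$ requests of profit $p_k/f_k$ each. If $f_k\ge2$, then $p_k/f_k>p^*/2$. Thus all profits in the resulting instance $I'$ lie in $[\varepsilon^3p^*,p^*]$.

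**Lemma 4.1** *Any placement for $I'$ can be converted to a placement for $I$ of at least the same profit. If $OPT(I)\le U$, then $OPT(I')\ge OPT(I)-4\varepsilon U$.*

**Proof:** Given a placement $(a'_{kj})$ for $I'$, set $a_{kj}=\lceil a'_{kj}/f_k\rceil$. Since $a_{kj}\le a'_{kj}$, the constraints of the disks hold. If row $k$ sums to more than $n_k$, decrease its entries until it sums to $n_k$. In either case its sum is at least $\sum_ja'_{kj}/f_k$, so the profit does not decrease.

Conversely, take an optimal placement for $I$. It serves at most $NV$ requests, so the deleted files contribute at most $NV\varepsilon^3p^*=\varepsilon U$. Multiply each remaining row $k$ by $f_k$. This preserves the profit and satisfies all constraints of $I'$, except possibly the load capacities. Let $Q=qU/N$. Since $f_k-1<p_k/p^*$, a disk of profit $z$ now has load at most

$$V+z/p^*=V+\varepsilon Vz/Q .$$

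If $z\le Q$, keep only the $V$ most profitable requests of the disk. Over all such disks, this costs at most $\varepsilon U$.

If $z>Q$, move the excess load to $\lceil z/Q\rceil\le2z/Q$ new disks that store the same files. At most $2U/Q=2\varepsilon N$ disks are added in total. Keeping the $N$ most profitable disks then costs at most $2\varepsilon U$. $\square$

For each candidate $U$, apply Theorem 3.6 to $I'$ and convert the result to a placement for $I$. By Lemma 4.1, the candidate that satisfies (1) yields profit at least $(1-\varepsilon)(1-8\varepsilon)OPT(I)$. We obtain the following.

**Theorem 4.2** *Weighted data placement on identical disks, with arbitrary file sizes and arbitrary profits $p_k$, has a deterministic EPTAS with running time $\tilde O(2^{\mathrm{poly}(1/\varepsilon)}+M+N)$.*

## 5 Multiple Bins and Items with Uniform Profit/Size Ratio

We finally consider VPSD instances in which profits are proportional to sizes. This subclass was studied in [17] for a single bin. By scaling, we may assume that the item sizes and the volumes are integers, and that the profit of each item equals its size.

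**Theorem 5.1** *Consider VPSD with uniform profit/size ratio, arbitrary bins and arbitrary compartment requirements. Suppose that every item has size at most $\gamma\min_jV_j$, where $\gamma<1$. Then a feasible packing of profit at least $(1-\gamma)(1-\varepsilon)OPT$ can be found in time $2^{\mathrm{poly}(1/\varepsilon)}|I|^{O(1)}$.*

**Proof:** Regard the bins as disks, and regard color $k$ as a file of size $c_k$ whose demand $n_k$ is the total size of its items. This data placement instance is a relaxation of the packing problem. Theorem 3.6 gives a placement $(a_{kj})$ of value $Z\ge(1-\varepsilon)OPT$.

Add a dummy disk that serves all the remaining demand. Cancel cycles as in the proof of Lemma 2.1, until the blocks form a forest. This preserves all row and column sums and creates no new block. Root the tree of the dummy disk at that disk, and root the other trees arbitrarily.

For each color $k$, lay out its items consecutively along $(0,n_k]$. Partition this range into intervals of lengths $a_{kj}$, one for each adjacent disk, open on the left and closed on the right. The interval of the parent disk, if there is one, comes first. Assign each item to the disk whose interval contains the right endpoint of the item. The compartment constraints hold, since bin $j$ receives color $k$ only if $a_{kj}>0$.

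From a child file, a disk receives only items that lie inside its interval. From its parent file, it receives at most one item that does not. The dummy disk has no parent, so its load does not increase. Hence the real bins receive total size at least $Z$.

If a real bin $j$ overflows, remove its one exceptional item. This restores feasibility. The item has size at most $\gamma V_j$, which is at most a $\gamma$ fraction of the total size that was assigned to the bin. The remaining profit is at least $(1-\gamma)Z$. $\square$
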